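# Limited Retaliation in Noisy Revision Games: Exact Equilibria, Optimal Symmetric Payoffs and a Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a revision game, players adjust prepared actions at random times before a deadline. Hao, Shi, Su and An proposed Limited Retaliation (LR) strategies for two-player symmetric revision games and derived their equilibrium constraint for perfectly observed actions. We extend that constraint to arbitrary public signals and solve it.

Consider the pure symmetric public equilibria whose continuation payoffs never fall below the static Nash payoff. One integral test decides whether any of them sustains cooperation. When it does, an exact LR equilibrium cooperates under any positive cap on the retaliation length that is nondecreasing in the remaining time. Without a cap, and for all but countably many horizons, LR equilibria come arbitrarily close to the best payoff in this class. A two-plan variant does the same among all pure symmetric public equilibria.

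For smooth, strongly concave games with contracting best replies and a positive externality, under independent additive unimodal noise, we obtain a dichotomy that also covers mixed and asymmetric public equilibria. Cooperation is possible if and only if $\int_0^1 d\delta/Q(\delta)<\infty$, where $Q$ is the concentration function of the noise. In these games Gaussian noise of any positive variance destroys cooperation, while mistakes of any probability below one do not.

## 1 Introduction

### 1.1 Background and Related Works

Traders in the pre-opening phase of a stock exchange may change their orders several times, yet only the orders standing at the opening are executed. Kamada and Kandori [1] modelled such situations as revision games. They showed that the grim trigger (GT) strategy can sustain cooperation, and they described its best plan by a differential equation. Mikami [2] recently corrected and generalized their condition for cooperation. By tracking the largest deviation gain that can be deterred, he obtained a necessary and sufficient integral test. These characterizations concern perfectly observed actions and permanent Nash reversion.

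Hao, Shi, Su and An [3] introduced LR strategies, which punish a deviation at time $-t$ for a duration $kt$ and then forgive it. Their Theorem 1 states that such a strategy with plan $x$ is subgame perfect exactly when

$$G(x(t))e^{-\lambda t}\le\int_{t-kt}^{t}L(x(s))\lambda e^{-\lambda s}\,ds\qquad\text{for all }t. \tag{1}$$

Here $G$ is the deviation gain, $L$ is the retaliation loss and $\lambda$ is the revision rate. Their work leaves three questions open. First, their construction stops short of the deadline, where it relaxes (1) or borrows the GT plan, so it does not decide when exact cooperation is possible. Second, welfare is maximized only over piecewise constant plans. Third, errors appear only in simulations, while (1) is the constraint of the error-free game.

Several of our tools come from repeated games. Temporary Nash reversion after a signal crosses a threshold is due to Green and Porter [4]. Stick-and-carrot punishments and two-state optimal equilibria are due to Abreu [5] and Abreu, Pearce and Stacchetti [6]. Our accounting for the cost of false alarms follows Abreu, Milgrom and Pearce [7]. Our state variable and integral test extend those of [2].

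Small noise is also known to matter in related models. Guéron [8] showed that smooth noise destroys cooperation when contributions are irreversible. Iijima and Kasahara [9] proved equilibrium uniqueness for gradual adjustment before a deadline under Brownian noise. For revision games we locate the exact boundary among unimodal noise laws.

### 1.2 Intuition and Contribution

Cooperation close to the deadline creates a small stake. That stake supports more cooperation a little earlier, which enlarges the stake again. Noise slows this growth, since deviations become harder to detect and innocent players are sometimes punished. Cooperation is possible when the stake can grow from zero in finite time. Our contributions are the following.

1. We extend (1) to every public signal structure (Theorem 1).
2. We give a necessary and sufficient test for cooperation among symmetric equilibria that never punish below the Nash payoff. Whenever it holds, arbitrarily short retaliations suffice (Theorem 2). Under perfect monitoring, (1) therefore has an exact cooperative solution for every $k\in(0,1)$ under the same condition as GT (Corollary 1).
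3. For all but countably many horizons, we find the supremum of payoffs in that class and among all symmetric equilibria. LR strategies approach the first, and two-plan LR strategies approach the second (Theorem 3). In the monotone, error-free setting of [3], we also find the best of all measurable plans for each $k$ (Theorem 4).
4. For regular games (Definition 4) with independent additive unimodal noise, we decide whether any public equilibrium other than static Nash play exists (Theorem 5).

Throughout, symmetric equilibria are pure. The gain is strict even without noise. In the linear Cournot game with a long horizon, two-plan LR captures 83.6% of the collusive surplus, against 71.4% for the optimal GT equilibrium.

## 2 Revision Game Model

### 2.1 Game Setting

Two players choose actions in a compact interval $A$. Player $i$ receives $u(a_i,a_j)$, where $u$ is continuous. We fix a stage Nash equilibrium $(a^N,a^N)$ and normalize $u(a^N,a^N)=0$. Put

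$$L(a)=u(a,a),\qquad G(a)=\max_b u(b,a)-u(a,a).$$

The players move simultaneously at time $-T$ and at the arrivals of a Poisson process of rate $\lambda$ on $(-T,0)$. The last move determines the payoffs.

After each move, a public signal $y$ in a Borel space is drawn from a Borel kernel $P_{a_1,a_2}$. We write $E_{a_1,a_2}$ for its expectation. A player sees the move times, the signals and her own actions. *Perfect monitoring* is the case $y=(a_1,a_2)$. If errors affect the executed actions, then $a_i$ denotes the intended action and $u$ the expected payoff.

### 2.2 Equilibrium Concept

A *record* $\eta$ lists the times and signals of past moves. A public strategy assigns a mixed action, in a Borel way, to each record and each possible time $-t$ of the next move.

**Definition 1 (Equilibrium).** An *equilibrium* is a profile of public strategies from which no player can profitably deviate at any $(\eta,t)$. It is *symmetric* if both players always choose the same pure action. It is *Nash-bounded* if all continuation payoffs are nonnegative.

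This is perfect public equilibrium, and under perfect monitoring it is subgame perfection. If $u(a^N,\cdot)\ge0$, as in the Prisoner's Dilemma, a player can secure zero, so every equilibrium is Nash-bounded.

Let $v_i(\eta,t)$ be $e^{\lambda t}$ times player $i$'s expected payoff at $(\eta,t)$. Let $\eta y$ be the record extended by that move and its signal. Conditioning on the next arrival gives

$$v_i(\eta,t)=E\big[u(a_i,a_j)+w_i(\eta y,t)\big],\qquad w_i(\eta,t):=\lambda\int_0^t v_i(\eta,s)\,ds. \tag{2}$$

## 3 Limited Retaliation Strategies

When signals are noisy, the length of a retaliation should depend on the evidence.

**Definition 2 (LR Strategy).** An LR strategy $\{x,\tau\}$ consists of a Borel plan $x(t)\in A$ and a Borel length $\tau(t,y)\in[0,t]$. The first move is cooperative. At a cooperative move at $-t$, both players choose $x(t)$. After signal $y$, they choose $a^N$ and ignore all signals during $(-t,-t+\tau(t,y)]$. The first move after this period is cooperative.

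The strategy $\{x,k\}$ of [3] has $\tau=kt$ when $y\ne(x(t),x(t))$ and $\tau=0$ otherwise. GT is the case $k=1$. We always take $x(0)=a^N$.

Some games allow punishments harsher than $a^N$. For these we use a *two-plan LR strategy*, which has a cooperative mode $+$ and a retaliatory mode $-$, with plans $x^\pm$ and lengths $\tau^\pm$. Play starts in mode $+$. In mode $\pm$ the players choose $x^\pm(t)$. The next move is in mode $-$ if it arrives within time $\tau^\pm(t,y)$, and in mode $+$ otherwise.

## 4 Equilibrium Condition

### 4.1 One-Shot Deviation Principle

**Lemma 1.** A public profile is an equilibrium if and only if, at every $(\eta,t)$, it prescribes a Nash equilibrium of the one-shot game with payoffs $u(a_i,a_j)+E_{a_1,a_2}w_i(\eta y,t)$.

*Proof.* Necessity follows from (2). For sufficiency, backward induction on the number of moves shows that no deviation confined to the next $n$ moves is profitable. Truncating an arbitrary deviation after $n$ moves changes its payoff by at most $2\max|u|\cdot\Pr(\mathrm{Poisson}(\lambda T)\ge n)$. This tends to zero. ∎

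### 4.2 Equilibrium Constraint

**Definition 3 (Scheme).** A bounded Borel penalty $p(y)$ *enforces* $a$ if, for all $b\in A$,

$$u(b,a)-u(a,a)\le\min\{E_{b,a}p,\;E_{a,b}p\}-E_{a,a}p. \tag{3}$$

We then call $(a,p)$ a *scheme*. Its net payoff is $\operatorname{net}(a,p)=L(a)-E_{a,a}p$.

Fix an LR strategy. Let $W(t)$ be the expected payoff collected from moves after $-t$ when no retaliation is pending, counting zero if there is no such move. Retaliatory moves pay zero, so a retaliation of length $\tau$ replaces $W(t)$ by $W(t-\tau)$. On the scale of (2), the penalty is

$$p_t(y)=e^{\lambda t}\big[W(t)-W(t-\tau(t,y))\big]. \tag{4}$$

A cooperative move thus has $v(t)=L(x(t))+e^{\lambda t}W(t)-E_{x(t),x(t)}p_t$. Also $e^{\lambda t}W(t)=\lambda\int_0^t v$. Hence

$$W(t)=\int_0^t\lambda e^{-\lambda s}\big[L(x(s))-E_{x(s),x(s)}p_s\big]\,ds. \tag{5}$$

The system (4)–(5) has only one bounded solution $W$. To see this, apply Gronwall's inequality to the running supremum of the absolute difference of two solutions.

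**Theorem 1 (Equilibrium Constraint).** An LR strategy is an equilibrium if and only if $p_t$ enforces $x(t)$ at every $t$ at which some history has a cooperative move.

*Proof.* At a retaliatory move, the continuation does not depend on the signal and $(a^N,a^N)$ is a stage equilibrium. At a cooperative move, $w_i(\eta y,t)=e^{\lambda t}W(t)-p_t(y)$, so the condition of Lemma 1 is (3). ∎

For $\{x,k\}$ under perfect monitoring, the expected penalty in (5) vanishes and Theorem 1 becomes (1). We mostly use the theorem in reverse, choosing penalties first and lengths afterwards.

**Lemma 2 (Implementation).** Let $(x(t),p_t)$, $0<t\le T$, be a jointly Borel family of schemes with net payoffs $f(t)>0$. Put $W(t)=\int_0^t\lambda e^{-\lambda s}f(s)\,ds$, and suppose $0\le p_t\le e^{\lambda t}W(t)$. Then

$$\tau(t,y)=t-W^{-1}\big(W(t)-e^{-\lambda t}p_t(y)\big)$$

defines a Nash-bounded LR equilibrium with payoff $W(T)+e^{-\lambda T}f(T)$.

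*Proof.* The function $W$ is continuous and strictly increasing from $0$, so $\tau$ is well defined and Borel. This $W$ solves (4)–(5), so by uniqueness it is the function $W$ of $\{x,\tau\}$. Theorem 1 now applies. Continuation payoffs are nonnegative because $f$ and $W$ are. ∎

## 5 Equilibrium Computation

### 5.1 Growth of the Stake

For a stake $z\ge0$, take suprema over all schemes with $0\le p\le z$ and define

$$F(z)=\sup\operatorname{net}(a,p),\qquad B(z)=\sup\big[-\operatorname{net}(a,p)-z\big]. \tag{6}$$

The schemes $(a^N,0)$ and $(a^N,z)$ show that $F,B\ge0$. Both functions are at most $\max|u|$. Both are nondecreasing: for $F$ the feasible set grows, and for $B$ one adds a constant to $p$. Put

$$\Phi_0(z)=z+F(z),\qquad\Phi_1(z)=z+F(z)+B(z).$$

Our test for cooperation is

$$\int_0^1\frac{dz}{z+F(z)}<\infty. \tag{C}$$

We need a form of the classical Osgood–Bihari lemma [10]. Let $\Phi$ be Borel with $z\le\Phi(z)\le z+\text{const}$, and put $\Theta(h)=\int_0^h dz/\Phi(z)$. If $\Theta(1)<\infty$, then $\Theta$ is an increasing bijection of $[0,\infty)$, and we set $H_\Phi(t)=\Theta^{-1}(\lambda t)$. Otherwise we set $H_\Phi\equiv0$.

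**Lemma 3.**

(a) If $\Theta(1)<\infty$, then $H_\Phi(t)=\lambda\int_0^t\Phi(H_\Phi(s))\,ds$.

(b) If $\Phi$ is nondecreasing, every bounded Borel $M\ge0$ with $M(t)\le\lambda\int_0^t\Phi(M(s))\,ds$ on $[0,T]$ satisfies $M\le H_\Phi$.

(c) If $\Phi$ is nondecreasing and $\Theta(1)<\infty$, then $\Phi(z)/z\to\infty$ as $z\downarrow0$.

*Proof.* For (a), substitute $s=\Theta(z)/\lambda$.

For (b), let $Z(t)=\epsilon+\lambda\int_0^t\Phi(M)$. Then $M\le Z$ and $Z'\le\lambda\Phi(Z)$ almost everywhere, so $\int_\epsilon^{Z(t)}dz/\Phi\le\lambda t$. Letting $\epsilon\downarrow0$ gives $\Theta(M(t))\le\lambda t$.

For (c), note that $z/\Phi(z)\le\Theta(z)\to0$. ∎

For $\chi\in\{0,1\}$, write $H_\chi=H_{\Phi_\chi}$ and

$$V_\chi(T)=e^{-\lambda T}F(H_\chi(T))+\int_0^T\lambda e^{-\lambda t}F(H_\chi(t))\,dt. \tag{7}$$

If $\int_0^1dz/\Phi_\chi$ diverges, then $F(0)=0$ and hence $V_\chi=0$.

**Lemma 4 (Payoff Bound).** A symmetric equilibrium pays at most $V_1(T)$. If it is Nash-bounded, it pays at most $V_0(T)$.

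*Proof.* Both players have the same $v$ and $w$. Let $M^\pm(t)$ be the supremum of $\pm w(\eta,s)$ over all records and all $s\le t$. These functions are bounded and nondecreasing, and they are nonnegative because $w(\eta,0)=0$. Put $M=M^++M^-$.

Let $a$ be the action at $(\eta,t)$. By Lemma 1, the penalty $p(y)=M^+(t)-w(\eta y,t)$ enforces $a$. It takes values in $[0,M(t)]$, and $v(\eta,t)=M^+(t)+\operatorname{net}(a,p)$. Therefore

$$-M^-(t)-B(M(t))\le v(\eta,t)\le M^+(t)+F(M(t)). \tag{8}$$

Integrating as in (2) gives

$$M^+(t)\le\lambda\int_0^t\big(M^++F(M)\big),\qquad M^-(t)\le\lambda\int_0^t\big(M^-+B(M)\big).$$

Adding these and using Lemma 3(b) yields $M\le H_1$. In the Nash-bounded case $M^-=0$, and the first inequality alone yields $M\le H_0$.

With the corresponding $\chi$, Gronwall's inequality gives $M^+(T)\le\int_0^T\lambda e^{\lambda(T-t)}F(H_\chi(t))\,dt$. Apply (8) to the first move and multiply by $e^{-\lambda T}$. ∎

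### 5.2 Exact Cooperation up to the Deadline

Below, a piecewise constant plan has countably many slots, which accumulate only at the deadline.

**Theorem 2 (Cooperation with Short Retaliation).** Fix any signal structure, any $T>0$ and any nondecreasing cap $r:(0,T]\to(0,\infty)$. The following are equivalent.

1. Condition (C) holds.
2. Some symmetric Nash-bounded equilibrium has positive payoff.
3. Some Nash-bounded LR equilibrium has positive payoff, a piecewise constant plan with $L(x(t))>0$ for all $t>0$, and $\tau(t,y)\le r(t)$ for all $t>0$ and all $y$.

*Proof.* Statement 3 implies 2 directly, and 2 implies 1 by Lemma 4. Assume (C). By Lemma 3(c), $F(z)\ge z$ for small $z$. Hence $F>0$ on $(0,\infty)$ and $\int_0^1dz/F<\infty$.

*Actions.* Let $z_n=2^{-n}$. Choose schemes $(a_n,p_n)$ with $0\le p_n\le z_n$ and net payoffs $f_n\ge F(z_n)/2$. Define

$$\ell_n=\frac{z_n}{\lambda\min\{f_n,f_{n+1}\}}\le\frac{4z_{n+1}}{\lambda F(z_{n+1})}\le\frac8\lambda\int_{z_{n+2}}^{z_{n+1}}\frac{dz}{F(z)}.$$

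The tails $\Lambda_n=\sum_{j\ge n}\ell_j$ are therefore finite and decrease to zero.

*Slots.* For large $n$, let $s_n=\inf\{t\in(0,T]:r(t)\ge\Lambda_n\}$ and $t_n=s_n+\Lambda_n$. The sequence $s_n$ is nonincreasing, and it tends to zero because $r>0$. So $t_n\downarrow0$ and $t_n-t_{n+1}\ge\ell_n$.

Choose $n_0$ with $t_{n_0}<T$. Set $I_{n_0}=(t_{n_0},T]$, and $I_n=(t_n,t_{n-1}]$ for $n>n_0$. Use the scheme $(a_n,p_n)$ on $I_n$, and define $W$ as in Lemma 2.

*Constraint.* For $t\in I_n$, the window $(t-\ell_n,t]$ lies in $I_n\cup I_{n+1}$. Hence

$$e^{\lambda t}\big[W(t)-W(t-\ell_n)\big]\ge\lambda\ell_n\min\{f_n,f_{n+1}\}=z_n\ge p_n.$$

Lemma 2 gives an equilibrium with positive payoff and $\tau(t,y)\le\ell_n$. Since $t>s_n$, we have $\ell_n\le\Lambda_n\le r(t)$. Finally, $L(a_n)\ge f_n>0$. ∎

### 5.3 Perfect Monitoring and Mistakes

For any signal structure, a scheme with $0\le p\le z$ satisfies $G(a)\le z-E_{a,a}p$. Therefore

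$$F(z)\le F^\circ(z):=\max_{G(a)\le z}L(a),\qquad B(z)\le\max_{G(a)\le z}\big[-L(a)-G(a)\big]. \tag{9}$$

Under perfect monitoring both bounds are equalities. Take $p=z$ at every signal other than $(a,a)$, and take $p(a,a)=0$ for the first bound and $p(a,a)=z-G(a)$ for the second. Under the assumptions of [2], condition (C) is then Mikami's generalized finite-time condition for GT.

**Corollary 1.** Under perfect monitoring, fix any $k\in(0,1)$. Constraint (1) has a solution with $L(x(\cdot))\ge0$ and positive payoff if and only if (C) holds. In that case it has a piecewise constant solution with $L(x(t))>0$ for all $t>0$.

*Proof.* Such a solution is a symmetric Nash-bounded equilibrium, so (C) is necessary. Conversely, use the construction of Theorem 2 with $r(t)=kt$. It gives

$$G(x(t))\le\sup_y p_t(y)\le e^{\lambda t}[W(t)-W(t-kt)].$$

Since $W'(s)\le\lambda e^{-\lambda s}L(x(s))$ almost everywhere, (1) follows. ∎

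By *mistakes of rate* $\varepsilon$ we mean that, independently for each player, $y_i=a_i$ with probability $1-\varepsilon$, and otherwise $y_i$ is drawn from a fixed law $\mu$.

**Corollary 2.** For a given $u$ and any $\varepsilon<1$, condition (C) holds with mistakes of rate $\varepsilon$ if and only if it holds under perfect monitoring.

*Proof.* A deviation from $a$ raises $\Pr(y_i\ne a)$ by exactly $1-\varepsilon$. Hence $p=\frac{G(a)}{1-\varepsilon}\sum_i\mathbf 1\{y_i\ne a\}$ enforces $a$. With $c=(1-\varepsilon)/2$, this gives $F(z)\ge F^\circ(cz)-z$. Together with $F\ge0$ and (9), we obtain

$$\tfrac12\big(cz+F^\circ(cz)\big)\le z+F(z)\le z+F^\circ(z).$$

The two integrals thus converge together. ∎

## 6 Social Welfare Maximization

### 6.1 Optimality among Symmetric Equilibria

We now show that the bounds of Lemma 4 are tight.

**Theorem 3 (Optimal Payoffs).** Fix any signal structure. For all but countably many $T$, and for every $T$ if $F$ is continuous:

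(a) $V_0(T)$ is the supremum of payoffs over symmetric Nash-bounded equilibria, and also over Nash-bounded LR equilibria.

(b) $V_1(T)$ is the supremum of payoffs over all symmetric equilibria, and also over two-plan LR equilibria.

If $F$ is attained by a jointly Borel family of schemes, an LR equilibrium pays exactly $V_0(T)$ for every $T$. If the same also holds for $B$, a two-plan LR equilibrium pays exactly $V_1(T)$.

*Proof.* Take $\chi=0$ for (a) and $\chi=1$ for (b). By Lemma 4 it suffices to construct equilibria. If $\int_0^1dz/\Phi_\chi=\infty$, static Nash play attains $V_\chi=0$. Assume the integral is finite.

*Choice of schemes.* Fix $\theta>1$. For each $n\in\mathbb Z$, choose two schemes with penalties in $[0,\theta^n]$ whose objectives in (6) are at least $F(\theta^n)/\theta$ and $B(\theta^n)/\theta$ respectively. For $z\in[\theta^n,\theta^{n+1})$, let $(a_z^+,p_z^+)$ be the first scheme. Let $(a_z^-,p_z^-)$ be the second, with $z-\theta^n$ added to its penalty. Then $0\le p_z^\pm\le z$, and

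$$\tilde F(z):=\operatorname{net}(a_z^+,p_z^+)\ge\frac{F(z/\theta)}\theta,\qquad \tilde B(z):=-\operatorname{net}(a_z^-,p_z^-)-z\ge\frac{B(z/\theta)}\theta.$$

Let $\tilde\Phi=z+\tilde F+\chi\tilde B$ and $S=H_{\tilde\Phi}$. Since $\tilde\Phi(z)\ge\Phi_\chi(z/\theta)/\theta$, we have $\int_0^hdz/\tilde\Phi\le\theta^2\int_0^hdz/\Phi_\chi$. Thus $S$ is continuous and strictly increasing, and $S(t)\ge H_\chi(t/\theta^2)$. We construct an equilibrium with payoff

$$\tilde V=e^{-\lambda T}\tilde F(S(T))+\int_0^T\lambda e^{-\lambda t}\tilde F(S(t))\,dt. \tag{10}$$

*Case (a).* Lemma 3(a) gives $S(t)=e^{\lambda t}\int_0^t\lambda e^{-\lambda s}\tilde F(S(s))\,ds$. Also $\tilde F>0$ on $(0,\infty)$, by (C). Lemma 2 applies to the schemes $(a^+_{S(t)},p^+_{S(t)})$ and gives the payoff (10).

*Case (b).* Let $x^\pm(t)=a^\pm_{S(t)}$, and define the lengths by

$$S\big(t-\tau^\pm(t,y)\big)=S(t)-p^\pm_{S(t)}(y).$$

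By (2) and Gronwall's inequality, the values of the two modes are the unique bounded solution of

$$v^\pm(t)=L(x^\pm(t))+E\Big[\lambda\int_0^{t-\tau^\pm}v^++\lambda\int_{t-\tau^\pm}^tv^-\Big].$$

Let $S^+$ and $S^-$ solve the linear equations

$$S^+(t)=\lambda\int_0^t\big(S^++\tilde F(S)\big),\qquad S^-(t)=\lambda\int_0^t\big(S^-+\tilde B(S)\big).$$

Lemma 3(a) implies $S^++S^-=S$. Substitute the candidates $v^+=S^++\tilde F(S)$ and $v^-=-S^--\tilde B(S)$. The bracket becomes

$$S(t-\tau^\pm)-S^-(t)=S^+(t)-p^\pm_{S(t)}(y).$$

The right side is then $S^+(t)+\operatorname{net}(a^\pm_{S(t)},p^\pm_{S(t)})$, which equals the candidate $v^\pm(t)$. So the candidates are the true values. In each mode, the continuation is a constant minus a penalty that enforces the prescribed action. By Lemma 1 this is an equilibrium, and its payoff is $e^{-\lambda T}v^+(T)=\tilde V$.

*Limit.* We have $\tilde F(S(t))\ge F\big(H_\chi(t/\theta^2)/\theta\big)/\theta$. As $\theta\downarrow1$, the right side tends to the left limit of $F$ at $H_\chi(t)$. This limit equals $F(H_\chi(t))$ outside a countable set of $t$, because $F$ is monotone and $H_\chi$ is strictly increasing. For $T$ outside that set, bounded convergence gives $\liminf\tilde V\ge V_\chi(T)$.

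If Borel families of maximizers exist, use them as $(a_z^\pm,p_z^\pm)$. Then $S=H_\chi$ and $\tilde V=V_\chi(T)$. ∎

### 6.2 The Best Plan for a Fixed Retaliation Degree

We return to the setting of [3]. Monitoring is perfect and $a^*>a^N$ maximizes $L$. The function $L$ is strictly increasing up to $a^*$. The function $G$ is strictly increasing on $[a^N,a^*]$ and nondecreasing beyond. For plans with values in $[a^N,a^*]$, define

$$(\mathcal Tx)(t)=G^{-1}\Big(\min\Big\{G(a^*),\ \int_0^{kt}\lambda e^{\lambda s}L(x(t-s))\,ds\Big\}\Big),$$

where the inverse is taken on $[a^N,a^*]$.

**Theorem 4.** In this setting, fix $k\in(0,1)$. The iterates $\mathcal T^n(a^*)$ decrease to a continuous nondecreasing plan $x_k$ that satisfies (1). Every Borel solution $x$ of (1) has $L(x(t))\le L(x_k(t))$ for all $t$. If (C) holds, $x_k$ pays strictly more than every piecewise constant solution.

*Proof.* For plans in $[a^N,a^*]$, constraint (1) reads $x\le\mathcal Tx$. The operator preserves pointwise order, and it maps nondecreasing plans to nondecreasing plans. The iterates therefore decrease to a nondecreasing plan $x_k$. By dominated convergence $x_k=\mathcal Tx_k$, so $x_k$ is continuous and satisfies (1).

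Let $x$ solve (1), and let $\bar x$ be its projection onto $[a^N,a^*]$. As in the bounding step of [3], projection does not raise $G$ or lower $L$. Hence $\bar x\le\mathcal T\bar x$, and induction gives $\bar x\le x_k$. This proves the comparison.

Under (C), Corollary 1 now gives $L(x_k(t))>0$ for $t>0$. The integral defining $\mathcal Tx_k$ is then strictly increasing from zero, so $L(x_k(t))$ is strictly increasing for small $t$. On that interval, a solution with countably many values can match $L(x_k(t))$ only at countably many times. Its payoff is therefore strictly smaller. ∎

## 7 Impact of Noise

We now make (C) explicit for additive noise. In this section the impossibility result also covers mixed actions, asymmetric play and punishments below the Nash payoff. Subscripts on $u$ denote partial derivatives.

**Definition 4 (Regular Game).** The stage game is *regular* if $u$ is $C^2$ and the following hold.

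- There are $m>0$ and $\beta<1$ with $u_{11}\le-m$ and $|u_{12}|\le\beta m$ on $A^2$.
- We have $a^N<\max A$, $u_1(a^N,a^N)=0$ and $u_2(a^N,a^N)>0$.

Both games in Section 8 are regular.

Let $y_i=a_i+\xi_i$, where the $\xi_i$ have law $\nu$ and are independent across players and moves. The concentration function of $\nu$ is $Q(\delta)=\sup_c\nu([c,c+\delta])$. We call $\nu$ *unimodal* if, apart from a possible atom at a mode, it has a density that is nondecreasing to the left of that mode and nonincreasing to its right.

**Theorem 5 (Noise Threshold).** Let the game be regular and let $T>0$. Consider the condition

$$\int_0^1\frac{d\delta}{Q(\delta)}<\infty. \tag{N}$$

(a) For any $\nu$, (N) implies (C). Thus cooperative LR equilibria exist under every cap allowed in Theorem 2.

(b) If $\nu$ is unimodal and (N) fails, then in every equilibrium both players choose $a^N$ after every history.

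*Proof.* Put $K(\delta)=5m\delta^2/Q(\delta)$, $\delta_n=2^{-n}$ and $K_n=K(\delta_n)$. Covering an interval by shorter ones gives $Q(d)\le\lceil d/\delta\rceil Q(\delta)$. Consequently

$$K_{n+1}\le K_n/2,\qquad K_n\le 5m\delta_n/Q(1),\qquad K(d)\ge K_n/2\ \text{ for }d\ge\delta_n. \tag{11}$$

Since $Q$ is monotone, (N) is equivalent to $\sum_nK_n/\delta_n<\infty$.

*Part (a).* We need a test that deters small and large deviations at once. We find its threshold by a proximal minimization in the sense of Moreau [11].

Fix $\delta>0$ and write $K=K(\delta)$. Choose $c$ with $\nu([c,c+\delta])\ge Q(\delta)/2$. The function $\Psi(s)=\nu((-\infty,s))$ is lower semicontinuous. Hence

$$J(s)=K\Psi(s)+\tfrac m2(s-c-2\delta)^2$$

has a minimizer $s^*$. For $s>c+\delta$ we have

$$J(s)\ge K\Psi(c)+\tfrac52m\delta^2>K\Psi(c)+2m\delta^2=J(c).$$

So $s^*\le c+\delta$, and $\gamma:=m(c+2\delta-s^*)\ge m\delta$. The inequality $J(s^*-d)\ge J(s^*)$ reads

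$$K\big[\Psi(s^*-d)-\Psi(s^*)\big]\ge-\gamma d-\tfrac m2d^2\qquad\text{for all }d\in\mathbb R. \tag{12}$$

Let $g(a)=-u_1(a,a)$, and suppose $0\le g(a)\le m\delta$. Define

$$p(y)=\frac{g(a)}{\gamma}\,K\sum_{i=1}^2\mathbf 1\{y_i<a+s^*\}\in[0,2K].$$

By (12) and $0\le g(a)/\gamma\le1$, a deviation to $a+d$ raises the expected penalty by at least $-g(a)d-\frac m2d^2$. By strong concavity, it raises the stage payoff by at most that amount. So $p$ enforces $a$.

Now $g(a^N)=0$, the derivative $g'$ is positive and bounded, and $L'(a^N)>0$. Hence there are constants $c_1,c_2>0$ such that, for all small $\delta$, the action $a=a^N+c_1\delta$ satisfies $0\le g(a)\le m\delta$ and $L(a)\ge c_2\delta$. It follows that $\Phi_0(2K(\delta))\ge c_2\delta$. For large $n$,

$$\int_{2K_{n+1}}^{2K_n}\frac{dz}{\Phi_0(z)}\le\frac{2K_n}{c_2\delta_{n+1}}=\frac4{c_2}\cdot\frac{K_n}{\delta_n}.$$

Since $K_n\downarrow0$, summing proves (C).

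*Part (b).* We bound in turn the detectability of deviations, the equilibrium actions and the stake.

*Detectability.* Translate the signals so that the mode is $0$. For $d>0$, let $\nu_d$ be the law of $\xi+d$. On $(-\infty,0)$ we have $\nu_d\le\nu$. On $(d,\infty)$ we have $\nu_d\ge\nu$, with total excess $\nu((0,d])$. Finally, $\nu_d([0,d])=\nu([-d,0])$. Thus $\nu_d(X)-\nu(X)\le2Q(d)$ for every Borel set $X$. Shifting $\xi$ by $\pm d$ therefore changes the expectation of any function with values in $[-M,M]$ by at most $4MQ(d)$.

*Actions.* Fix any equilibrium. Let $M(t)$ be the supremum of $|w_i(\eta,s)|$ over both players, all records and all $s\le t$. With $|A|$ the length of $A$, define the bounded nondecreasing function

$$D(z)=\sup\big(\{0\}\cup\{d\in(0,|A|]:K(d)\le40z\}\big).$$

Let $(\alpha_1,\alpha_2)$ be the mixed actions at $(\eta,t)$. Put $U_i(b)=\int u(b,a_j)\,d\alpha_j$, and let $b_i$ maximize $U_i$ on $A$.

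An action at distance $d>0$ from $b_i$ loses at least $\frac m2d^2$ in stage payoff. The opponent's signal is independent of $y_i$ and unaffected by $a_i$. So this action gains at most $4M(t)Q(d)$ in continuation. By Lemma 1, $\alpha_i$-almost every action has $d=0$ or $K(d)\le40M(t)$. It thus lies within $D(M(t))$ of $b_i$.

Let $R$ be the largest distance from $a^N$ in the supports of $\alpha_1$ and $\alpha_2$. Regularity gives $|U_i'(a^N)|\le\beta mR$. Optimality of $b_i$ gives $U_i'(b_i)(b_i-a^N)\ge0$. Strong concavity then yields $U_i'(a^N)(b_i-a^N)\ge m(b_i-a^N)^2$. Hence $|b_i-a^N|\le\beta R$, and

$$R\le D(M(t))/(1-\beta). \tag{13}$$

*Stake.* The function $u$ is Lipschitz and vanishes at $(a^N,a^N)$. By (2) and (13), $|v_i(\eta,t)|\le\Phi(M(t))$, where $\Phi(z)=z+c_3D(z)$ for a constant $c_3$. Therefore $M(t)\le\lambda\int_0^t\Phi(M)$.

If $z<K_n/80$, then (11) gives $D(z)\le\delta_n$ and $\Phi(z)\le c_4\delta_n$, with $c_4$ independent of $n$. Thus

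$$\int_{K_{n+1}/80}^{K_n/80}\frac{dz}{\Phi(z)}\ge\frac{1}{160c_4}\cdot\frac{K_n}{\delta_n}.$$

The sum over $n$ diverges because (N) fails. Lemma 3(b) gives $M\equiv0$. Since $D(0)=0$, (13) gives $R=0$ at every history. ∎

Condition (N) does not change when the noise is rescaled. It fails for every bounded unimodal density, including Gaussian, uniform and Laplace noise of arbitrarily small variance. It holds whenever the noise has an atom. If a unimodal density is comparable to $(\log(1/|\xi|))^s$ near its mode $0$, then $Q(\delta)$ is comparable to $\delta(\log(1/\delta))^s$, and cooperation is possible exactly when $s>1$.

## 8 Numerical Results

### 8.1 Limited Retaliation in Prisoner's Dilemma

Take $u(a_i,a_j)=2a_j-a_i^2$ on $[0,1]$, as in [3]. Suppose that observation is subject to mistakes of rate $\varepsilon\in(0,1)$ with $\mu$ atomless, and put $\zeta=(1-\varepsilon)^2$. Let

$$x(t)=\zeta\min\{\lambda t,1\},\qquad p_t(y)=\frac{x(t)^2}{\zeta}\,\mathbf 1\{y\ne(x(t),x(t))\}.$$

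A deviation raises the probability of the penalty by $\zeta$, and $G(x)=x^2$. So $p_t$ enforces $x(t)$, with net payoff $2x(t)-x(t)^2/\zeta$. Integration gives

$$e^{\lambda t}W(t)=\begin{cases}\zeta(\lambda t)^2,&\lambda t\le1,\\ \zeta(2e^{\lambda t-1}-1),&\lambda t\ge1.\end{cases}$$

This is at least $p_t$. By Lemma 2, the noisy game has an exact LR equilibrium with payoff $2(1-\varepsilon)^2/e$ for every $T\ge1/\lambda$.

Now consider GT with any plan, triggered by any mismatch from the first move on. Its payoff is at most the probability that no mistake precedes the last move, which is $e^{-\lambda(1-\zeta)T}$. For $\varepsilon=0.1$ and $\lambda T=50$, LR pays about $0.596$ and GT pays less than $10^{-4}$.

If mistakes affect the executed actions, the normalized $u$ is multiplied by $1-\varepsilon$, and so are both payoffs. This is an equilibrium counterpart of the pattern seen in the simulations of [3].

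### 8.2 LR Strategies in Cournot Competition

Let profits be $(1-q_i-q_j)q_i$ with $q_i\in[0,1]$, and let monitoring be perfect. In the variable $a=\frac13-q$,

$$L(a)=\tfrac a3-2a^2,\qquad G(a)=\tfrac94a^2,\qquad a^*=\tfrac1{12},\qquad L(a^*)=\tfrac1{72}.$$

For $z=\frac94a^2$ with $0\le a\le\frac1{12}$, equality in (9) gives $F(z)=\frac a3-2a^2$ and $B(z)=\frac a3-\frac{a^2}4$. Hence $\Phi_0=\frac a3+\frac{a^2}4$ and $\Phi_1=\frac{2a}3$. The maximizing actions are continuous in $z$ on all of $[0,\infty)$, so both values in Theorem 3 are attained.

Until they reach $a^*$, the two optimal cooperative plans are $\frac43(e^{\lambda t/18}-1)$ and $\frac4{27}\lambda t$. The first is the optimal GT plan of [1]. For $\lambda T\ge18\log\frac{17}{16}$, formula (7) gives

$$\frac{V_0}{L(a^*)}=2\Big(\frac{16}{17}\Big)^{17}\approx0.714,\qquad \frac{V_1}{L(a^*)}=\frac{512}{81}\Big(e^{-9/16}-\frac7{16}\Big)\approx0.836.$$

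Temporary overproduction therefore supports strictly more collusion than permanent Nash reversion, and no symmetric equilibrium pays more than $V_1$.

## 9 Conclusions and Future Work

Among symmetric Nash-bounded equilibria, forgiveness never obstructs cooperation: whenever cooperation is possible, arbitrarily short retaliations sustain it exactly. In regular games with additive unimodal noise, the possibility of cooperation depends on how sharply the noise concentrates at its mode, whatever its scale.

Our welfare results do not cover mixed or asymmetric equilibria, and all our results concern public strategies. Removing these restrictions is a natural next step. It would also be useful to find an explicit threshold for noise that is not unimodal, and to treat asynchronous revisions.
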